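# Null Controllability of Degenerate Parabolic Equations Need Not Pass to Products: A Sharp Threshold for Nonresonant Logarithmic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of variables proves the null controllability of a degenerate parabolic equation by combining estimates for its one-dimensional factors. We show that null controllability of the factors is not enough. On $\mathbb T\times(0,1)^d$ we consider the diffusion matrix $\operatorname{diag}(1,w_1(r_1),\dots,w_d(r_d))$, where $w_i(r)=\gamma_i r^2\ell(\log\ell)^{q_i}$, $\ell=e+\log(1/r)$ and $q_i,\gamma_i>0$. The $i$-th factor is null controllable from an interior set exactly when $q_i>1$. We impose a nonresonance condition, which holds for almost every $\gamma$, and for every $\gamma$ when $d=2$ and $q_1\ne q_2$. If $\sum_i(2-q_i)_+<1$, the equation is null controllable by bounded controls on any space-time set of positive measure. Otherwise it is not null controllable, in any time, from any set at positive distance from the degenerate faces. For equal exponents and nonresonant $\gamma$, the critical exponent is $2-1/d$.

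## 1. Introduction

We study the controlled degenerate equation

$$
\begin{cases}
\partial_t\varphi-\operatorname{div}(A\nabla\varphi)=\chi_Df, &\text{in } Q,\\
\varphi=0, &\text{on the faces } r_i=1,\\
\varphi(0)=\varphi^0, &\text{in }\Omega,
\end{cases}\tag{1.1}
$$

in the following setting.

**Assumption 1.1 (Assumptions and notations).** Let $d\ge1$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\Lambda=(0,1)$, $\Omega=\mathbb T\times\Lambda^d$, $T>0$ and $Q=\Omega\times(0,T)$. Points of $\Omega$ are written $z=(\theta,r_1,\dots,r_d)$. For $0<\delta<1$, put $\Omega_\delta=\mathbb T\times(\delta,1)^d$. The set $D\subset Q$ is measurable with $|D|>0$, and $\varphi^0\in L^2(\Omega)$, $f\in L^2(Q)$.

Given $q,\gamma\in(0,\infty)^d$, set

$$
\ell(r)=e+\log\frac1r,\qquad w_i(r)=\gamma_i\,r^2\,\ell(r)\,(\log\ell(r))^{q_i},\qquad A=\operatorname{diag}\big(1,w_1(r_1),\dots,w_d(r_d)\big).
$$

We write $\mathfrak A_i=-\partial_{r_i}(w_i\partial_{r_i})$ and

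$$
\kappa=\sum_{i=1}^d(2-q_i)_+ .
$$

The equation degenerates on the faces $r_i=0$.

For $d=1$ and the weight $r^\alpha$, $0<\alpha<1$, Yang, Gu, Guo and Shokor [23] proved null controllability from measurable sets. They separate variables, and they suggest this as a general route to controllability for degenerate equations. This leads to the question we address. *If every one-dimensional factor of a separable degenerate equation is null controllable in arbitrarily small time, is the equation itself null controllable?*

The product theorems that we know assume more. Miller [17] showed that null controllability survives a tensor product if the control acts on the whole second factor. To localize the control in both factors, Benabdallah, Boyer, González-Burgos and Olive [4] combine a cost estimate for one factor with a Lebeau–Robbiano spectral inequality [15] for the other. Related results are in [7] and [14, Section 3.4].

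Power weights do not test the question. For $\alpha<2$ the operator $-\partial_r(r^\alpha\partial_r)$ satisfies a spectral inequality [8], and such inequalities pass to products. For $\alpha\ge2$ null controllability already fails in one dimension (see [9]). The weights $w_i$ lie between these two ranges. They also lie outside the class $r/w\in L^p$, $p>1$, treated in one dimension in [5]. Equations in which one variable weakens the diffusion in another are studied in [3, 16, 24]. The negative results in [3, 16] come from eigenfunctions that concentrate away from the control region.

We show that the answer is no, and we determine the exact threshold under an arithmetic condition.

**Assumption 1.2 (Nonresonance).** One of the following holds.

- **(a)** $d=2$ and $q_1\neq q_2$. Here $\gamma$ is arbitrary.
- **(b)** $q_1=\dots=q_d$, and there is $c>0$ with $|k\cdot\gamma|\ge c|k|^{1-d}$ for all $k\in\mathbb Z^d\setminus\{0\}$.
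- **(c)** $d$ and $q$ are arbitrary, and $\gamma$ lies outside the Lebesgue null set $\mathcal N_q$ of Lemma 3.3.

Condition (b) always holds for $d=1$. It holds in every dimension for $\gamma_i=2^{i/d}$, because $k\cdot\gamma$ is then a nonzero algebraic integer whose conjugates are $O(|k|)$.

We prove two theorems.

**Theorem 1.1.** *Under Assumptions 1.1 and 1.2, let $\kappa<1$. There is a constant $C$, depending only on $q,\gamma,T$ and $|D|$, such that every solution of (1.1) with $f=0$ satisfies*

$$
\|\varphi(T)\|_{L^2(\Omega)}\le C\iint_D|\varphi|\,dz\,dt. \tag{1.2}
$$

*Moreover, for every $\varphi^0\in L^2(\Omega)$ there is a control with $\|f\|_{L^\infty(Q)}\le C\|\varphi^0\|_{L^2(\Omega)}$ and $\varphi(T)=0$.*

**Theorem 1.2.** *Under Assumptions 1.1 and 1.2, let $\kappa\ge1$, and let $D\subset\Omega_\delta\times(0,T)$ for some $\delta>0$. If $\varphi^0\ne0$ is a finite linear combination of eigenfunctions of $-\operatorname{div}(A\nabla)$, then no $f\in L^2(Q)$ gives $\varphi(T)=0$.*

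Applying these theorems to functions independent of $\theta$ gives the same statements on the cube $\Lambda^d$. In the following immediate consequence, the control set has positive measure and lies at positive distance from the degenerate faces. The conclusions do not depend on this set or on $T$.

**Corollary 1.3.**

1. *For $d=1$, null controllability holds if and only if $q_1>1$.*
2. *For $d=2$, distinct $q_1,q_2>1$ and any $\gamma$, it holds if and only if $q_1+q_2>3$.*
3. *For $q_1=\dots=q_d$ and $\gamma_i=2^{i/d}$, it holds if and only if $q_1>2-1/d$.*
4. *Let $d\ge2$ and $q_i=2-1/d$ for all $i$. For almost every $\gamma$, null controllability fails, but it holds once any one of the variables $r_i$ is deleted.*

For example, take $w_1=r^2\ell(\log\ell)^{5/4}$ and $w_2=r^2\ell(\log\ell)^{3/2}$ on the square, and open intervals $\omega_1,\omega_2\Subset\Lambda$. Both factors are null controllable in any time. By [17], the equation on the square is null controllable from $\omega_1\times\Lambda$ and from $\Lambda\times\omega_2$. It is never null controllable from $\omega_1\times\omega_2$. We know of no earlier example of this kind.

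Item 1 is the Müntz condition $\sum1/\lambda_k<\infty$, familiar from the moment method [13]. The new phenomenon begins at $d=2$, and the following heuristic explains it. The separated eigenfunctions are indexed by vectors $a=(a_1,\dots,a_d)$ of one-dimensional eigenvalues. At frequency $e^j$, a time window of length $\tau$ resolves $\sum a_i$ up to $1/\tau$. At the same cost, the spatial observation resolves each $a_i$ only up to $j/\tau$. The spectral gaps have size $j^{q_i}$, so one vector per cell requires $j^{d-1}\tau^{-d}\lesssim\prod j^{q_i}$. If all $q_i\le2$, the shortest such windows have finite total length exactly when $\kappa<1$. The main point of Theorem 1.2 is that the times needed at different frequencies do add up.

Section 2 collects the functional setting and two analytic estimates. Section 3 separates variables and describes the joint spectrum. Section 4 proves a low-frequency observability inequality and a uniqueness theorem of Müntz type in several variables. Section 5 proves Theorems 1.1 and 1.2. The letters $C,c$ denote positive constants that may change from line to line.

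## 2. Preliminary results

### 2.1. Solution spaces

Let $H_0^1(\Omega;w)$ be the closure of $C_0^\infty(\Omega)$ in the norm $\big(\int_\Omega|u|^2+A\nabla u\cdot\nabla\bar u\,dz\big)^{1/2}$. Let $\mathcal A\ge0$ be the associated self-adjoint realization of $-\operatorname{div}(A\nabla)$. The operators $\mathfrak A_i$ on $L^2(\Lambda)$ are defined in the same way. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

The weak solution of (1.1) is given by Duhamel's formula. Hence, for every $y\in L^2(\Omega)$,

$$
\int_\Omega\varphi(T)\,y\,dz=\int_\Omega\varphi^0\,e^{-T\mathcal A}y\,dz+\iint_Df\,e^{-(T-t)\mathcal A}y\,dz\,dt. \tag{2.1}
$$

### 2.2. Observability and null controllability

**Lemma 2.1.** *Suppose that (1.2) holds for the reflected set $\{(z,T-t):(z,t)\in D\}$. Then every $\varphi^0$ is steered to zero by a control on $D$ with $\|f\|_{L^\infty}\le C\|\varphi^0\|$.*

*Proof.* This is the usual duality argument. The functional

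$$
\chi_De^{-(T-t)\mathcal A}y\mapsto-\int_\Omega\varphi^0e^{-T\mathcal A}y\,dz
$$

is well defined on a subspace of $L^1(D)$ and has norm at most $C\|\varphi^0\|$. By the Hahn–Banach theorem it is represented by some $f\in L^\infty(D)$ with the same bound. Then (2.1) gives $\varphi(T)=0$. ∎

### 2.3. Two estimates for analytic functions

**Lemma 2.2.** *Let $\mathcal K\subset\mathbb R^N$ be a compact box, $O\subset\mathbb C^N$ a connected open set containing it, $\mathcal K'\subset O$ compact, and $\eta>0$. There are $C$ and $h\in(0,1)$ such that*

$$
\sup_{\mathcal K'}|F|\le C\Big(\sup_O|F|\Big)^{1-h}\|F\|_{L^1(E)}^h
$$

*for every bounded holomorphic $F$ on $O$ and every measurable $E\subset\mathcal K$ with $|E|\ge\eta$.*

For $\mathcal K'=\mathcal K$ this is the propagation of smallness of Vessella [21] and Apraiz–Escauriaza [1]. Cauchy's inequalities supply the derivative bounds required there. The two-constants theorem, applied in one variable at a time, carries the estimate from $\mathcal K$ to a polydisc. A chain of three-circle inequalities then carries it to $\mathcal K'$.

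The next lemma is a weighted form of a classical sampling estimate; compare [11]. The inequalities of Chebyshev and Bernstein used in its proof are in [6].

**Lemma 2.3.** *Let $P$ be a complex polynomial on $\mathbb R^m$ of degree at most $N_i\ge1$ in $x_i$. Put $\mathcal W(x)=\prod_i(1-x_i^2)^{N_i}$. Suppose that for every $x\in[-1,1]^m$ the set $Z\subset\mathbb R^m$ contains a point $x'$ with $|x_i'-x_i|\le1/(50mN_i)$ for all $i$. Then*

$$
\max_{[-1,1]^m}|P\mathcal W|\le2\sup_{Z\cap[-1,1]^m}|P|.
$$

*Proof.* We may assume that the maximum $M$ is positive. Let it be attained at $x^*$. Freeze all variables but $x_i$, and call the resulting restriction of $P$ by the name $p$. Chebyshev's inequality gives $|p(x_i^*)|\le4^{N_i}\max_{[-1/2,1/2]}|p|$. Therefore

$$
|p(x_i^*)|\,(1-x_i^{*2})^{N_i}\ge(3/4)^{N_i}\max_{[-1/2,1/2]}|p|\ge(3/16)^{N_i}|p(x_i^*)|,
$$

so $1-x_i^{*2}\ge3/16$.

Let $x'\in Z$ correspond to $x^*$. On the segment joining them we have $1-x_i^2\ge1/9$ for all $i$. There Bernstein's inequality gives $|\partial_i(P\mathcal W)|\le9N_iM$. Hence $|P(x')|\ge|(P\mathcal W)(x')|\ge(1-9/50)M$. ∎

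## 3. Separate variables

### 3.1. The one-dimensional factors

For $\lambda\in\mathbb C$, let $\phi_i(r,\lambda)$ solve

$$
-\partial_r(w_i\partial_r\phi_i)=\lambda\phi_i,\qquad \phi_i(1,\lambda)=0,\qquad \partial_r\phi_i(1,\lambda)=1 .
$$

Given $\delta$, choose a bounded convex complex neighbourhood $O_\delta$ of $[\delta,1]$ such that all $w_i$ are holomorphic and nonzero near its closure. Then $\phi_i$ is holomorphic on $O_\delta\times\mathbb C$. Gronwall's inequality for the pair $(\sqrt{1+|\lambda|}\,\phi_i,\ w_i\partial_r\phi_i)$ gives

$$
|\phi_i(r,\lambda)|\le Ce^{C\sqrt{|\lambda|}},\qquad r\in O_\delta,\ \lambda\in\mathbb C. \tag{3.1}
$$

**Lemma 3.1.** *The spectrum $\Sigma_i$ of $\mathfrak A_i$ consists of simple eigenvalues $0<\lambda_1<\lambda_2<\dots\to\infty$. As $k\to\infty$,*

$$
\lambda_{k+1}-\lambda_k=\gamma_i(\log\lambda_k)^{q_i}\left(1+O\Big(\frac{\log\log\lambda_k}{\log\lambda_k}\Big)\right). \tag{3.2}
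$$

*Moreover, $\sup_k\|\phi_i(\cdot,\lambda_k)\|_{L^2(\Lambda)}<\infty$.*

*Proof.* We drop the index $i$. By scaling we may take $\gamma=1$.

*Step 1: Liouville transform.* Put

$$
s=\ell(r),\qquad p(s)=s(\log s)^q,\qquad x=\int_e^sp^{-1/2},\qquad y=r^{1/2}p^{1/4}u .
$$

The map $u\mapsto y$ is unitary from $L^2(\Lambda)$ onto $L^2(0,\infty)$. It turns $\mathfrak A$ into $-\partial_x^2+V$ with the Dirichlet condition at $0$, where

$$
V=\frac{\xi^2}4+W,\qquad \xi=\sqrt p,\qquad g=p_s,\qquad W=-\frac g2+\frac{p_{ss}}4-\frac{g^2}{16p}.
$$

Below, primes denote derivatives in $x$. We have $g\ge1$, $\xi'=g/2$ and $|W|\le Cg$. The functions $g',g'',W'$ and $g^3/\xi$ are bounded, and

$$
g=(\log\xi^2)^q\big(1+O(\log\log\xi/\log\xi)\big)\qquad(\xi\to\infty). \tag{3.3}
$$

Since $V\to\infty$, the operator is limit point at infinity and its spectrum is discrete and simple. The eigenvalues are positive, because $\int w|\partial_ru|^2=0$ and $u(1)=0$ force $u=0$.

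For large real $\lambda$, let $y$ be a real solution in $L^2(0,\infty)$ of $-y''+Vy=\lambda y$. We impose no boundary condition, and we normalize by

$$
y'(0)^2+\lambda y(0)^2=\sqrt\lambda .
$$

Testing the equation with cut-offs of $y$ shows that $y',\xi y\in L^2$ and

$$
\int_0^\infty(y'^2+Vy^2)=\lambda\int_0^\infty y^2-y(0)y'(0). \tag{3.4}
$$

*Step 2: a weighted norm of $y$.* For every smooth $\psi$ there is the classical identity

$$
\Big(\psi y'^2+\psi(\lambda-V)y^2-\psi'yy'+\tfrac12\psi''y^2\Big)'=\Big(2\psi'(\lambda-V)-\psi V'+\tfrac12\psi'''\Big)y^2. \tag{3.5}
$$

Take $\psi=\Psi(\xi/(2\sqrt\lambda))$, where $\Psi(\eta)=\int_0^\infty(\eta+\cosh t)^{-1}dt$ for $\eta\ge0$. Then $\Psi(0)=\pi/2$, $|\partial_\eta^k\Psi|\le C_k(1+\eta)^{-k}$, and

$$
(1-\eta^2)\partial_\eta\Psi-\eta\Psi=-\Big[\frac{\sinh t}{\eta+\cosh t}\Big]_{t=0}^{t=\infty}=-1 .
$$

It follows that

$$
2\psi'(\lambda-\xi^2/4)-\psi\,(\xi^2/4)'=-\tfrac12\sqrt\lambda\,g .
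$$

The remaining terms $\psi'W$, $\psi W'$ and $\psi'''$ are bounded uniformly in $x$ and $\lambda$.

The bracket on the left of (3.5) is integrable, so it tends to zero along a sequence $x\to\infty$. At $x=0$ it equals $\frac\pi2\sqrt\lambda+O(1)$. Integrating (3.5) and using $g\ge1$, we get

$$
\int_0^\infty gy^2=\pi+O(\lambda^{-1/2}). \tag{3.6}
$$

In particular $\int y^2\le C$. At an eigenvalue we have $y(0)=0$ and $y'(0)^2=\sqrt\lambda$. The transform of $\phi(\cdot,\lambda)$ has a derivative at $0$ that does not depend on $\lambda$. This proves the last assertion of the lemma.

*Step 3: removing the weight.* Put $L=\log\lambda$ and $K=L^{q+1}$.

On $\{\xi\le\sqrt\lambda\}$ we have $\lambda-V\ge\lambda/2$ and $\int|V'|\le C\lambda$. The energy $\mathcal E=y'^2+(\lambda-V)y^2$ satisfies $|\mathcal E'|\le2|V'|\mathcal E/\lambda$ there. Hence $y^2\le C\lambda^{-1/2}$ on this set. Since $g\,dx=2\,d\xi$ and $g\geq1$,

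$$
\int_{\xi\le\sqrt\lambda/K}(g+L^q)y^2\le CL^q/K=C/L .
$$

By (3.4) and (3.6), $\int\xi^2y^2\le C\lambda$. For $\xi\ge K\sqrt\lambda$ we have

$$
g+L^q\le CL^q\xi/\sqrt\lambda\le CL^q\xi^2/(K\lambda).
$$

So this region also contributes at most $C/L$ to $\int(g+L^q)y^2$.

Between the two regions, (3.3) gives $g=L^q(1+O(\log L/L))$. Thus (3.6) implies

$$
\int_0^\infty y^2=\pi L^{-q}\big(1+O(\log L/L)\big). \tag{3.7}
$$

*Step 4: the gaps.* The Weyl function $M(\lambda)=y'(0)/y(0)$ satisfies $dM/d\lambda=\int y^2/y(0)^2$. It increases from $-\infty$ to $+\infty$ between consecutive eigenvalues [20, Chapter 9]. With our normalization,

$$
\frac d{d\lambda}\arctan\frac{M(\lambda)}{\sqrt\lambda}=\int_0^\infty y^2+O(1/\lambda).
$$

By (3.7),

$$
\int_{\lambda_k}^{\lambda_{k+1}}L^{-q}\big(1+O(\log L/L)\big)\,d\lambda=1 .
$$

For large $k$ this forces $\lambda_{k+1}\le2\lambda_k$, and (3.2) follows. ∎

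In particular, the gaps of $\Sigma_i$ are bounded below, and $\#(\Sigma_i\cap[0,R])\le CR$.

For a vector $a$, let $|a|$ be its maximum norm and $\sigma(a)=\sum_ia_i$. Put $\Sigma=\prod_i\Sigma_i$ and $\phi(r,a)=\prod_i\phi_i(r_i,a_i)$. The functions

$$
\Phi_{n,a}(z)=e^{\mathrm in\theta}\phi(r,a),\qquad n\in\mathbb Z,\ a\in\Sigma,
$$

lie in $H_0^1(\Omega;w)$ and form an orthogonal basis of $L^2(\Omega)$. They satisfy $\mathcal A\Phi_{n,a}=(n^2+\sigma(a))\Phi_{n,a}$ and $\|\Phi_{n,a}\|\le C$.

### 3.2. The joint spectrum

Near frequency $e^j$, the set $\Sigma$ is locally close to a lattice. From now on $j$ is a large integer, and all series in $j$ start from a large index.

**Notation 3.2.** Set

$$
R_j=e^j,\qquad B_j=\frac j{(\log j)^{1+1/d}},\qquad \|a\|_j=\max\Big\{|\sigma(a)|,\frac{|a|}{B_j}\Big\},\qquad \mathcal L_j=\prod_{i=1}^d\gamma_ij^{q_i}\mathbb Z .
$$

Let $\mu_j^\circ$ be the least value of $\|v\|_j$ over nonzero $v\in\mathcal L_j$.

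For a nonempty $S\subset\{1,\dots,d\}$ with $m$ elements, put $\Sigma_S=\prod_{i\in S}\Sigma_i$, $\kappa_S=\sum_{i\in S}(2-q_i)$, and

$$
\nu_j^S=\Big(B_j^{1-m}\prod_{i\in S}j^{q_i}\Big)^{1/m}=j^{\,1+(1-\kappa_S)/m}\,(\log j)^{(1+1/d)(1-1/m)}. \tag{3.8}
$$

The exponent of $\log j$ lies in $[0,1)$. Finally, let $\nu_j=\min_S\nu_j^S$ and $X_j=\nu_j/\mu_j^\circ$.

**Lemma 3.3.** *Let $\mathcal N_q$ be the set of $\gamma$ for which at least one of the following properties fails:*

$$
\sum_jj^{-1-\varepsilon}X_j<\infty\ \text{ for all }\varepsilon>0,\qquad\quad\sum_{j:\,X_j\le C}\frac1{j\log j}=\infty\ \text{ for some }C. \tag{3.9}
$$

*Then $\mathcal N_q$ has measure zero. Moreover, (3.9) holds in cases (a) and (b) of Assumption 1.2.*

*Proof.* For $k\in\mathbb Z^d$ write $v_j(k)=(k_i\gamma_ij^{q_i})_i$ and $H_j(k)=\max_i|k_i|j^{q_i}$.

*Case (b).* For $k\ne0$, distinguishing $|k|\le B_j^{1/d}$ from $|k|>B_j^{1/d}$ gives

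$$
\|v_j(k)\|_j\ge cj^{q_1}\max\{|k|^{1-d},|k|/B_j\}\ge cj^{q_1}B_j^{1/d-1}\ge c\nu_j .
$$

So $X_j$ is bounded, and (3.9) holds.

*A counting estimate.* If $k$ has exactly one nonzero entry, then $\|v_j(k)\|_j\ge c\nu_j$.

Now let $|S|=m\ge2$. At most $(2Y)^m/\prod_{i\in S}j^{q_i}$ vectors $k$ have support exactly $S$ and $H_j(k)\le Y$. Decompose dyadically in $H_j(k)$. For fixed $C_0$ and $0<t\le\nu_j$ we obtain

$$
\sum_{\substack{\operatorname{supp}k=S\\ H_j(k)\le C_0tB_j}}\frac t{H_j(k)}\le C\Big(\frac t{\nu_j^S}\Big)^m\le C\Big(\frac t{\nu_j}\Big)^2. \tag{3.10}
$$

*Almost every $\gamma$.* Let $\gamma$ range over a compact cube in $(0,\infty)^d$. If $\|v_j(k)\|_j\le t$, then $H_j(k)\le C_0tB_j$ and $|\sigma(v_j(k))|\le t$. The last condition confines $\gamma$ to a set of measure at most $Ct/H_j(k)$.

By (3.10), $|\{\gamma:X_j\ge Y\}|\le CY^{-2}$ for large $Y$. Hence $\int X_j\,d\gamma\le C$ uniformly in $j$. Tonelli's theorem gives the first property in (3.9) for almost every $\gamma$.

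Put $\omega_j=1/(j\log j)$. By Fatou's lemma, for almost every $\gamma$ there is a finite $C_1$ with

$$
\sum_{j\le J}\omega_jX_j\le C_1\sum_{j\le J}\omega_j\qquad\text{for infinitely many }J .
$$

For these $J$, the indices with $X_j\le2C_1$ carry at least half of $\sum_{j\le J}\omega_j$. This gives the second property.

*Case (a).* We average over $j\in[J,2J)$ instead of $\gamma$. In this range $B_j$, $\nu_j$ and $H_j(k)$ are comparable to their values at $J$.

Let $k_1k_2\neq0$, and say $H_J(k)=|k_2|J^{q_2}$. If $\|v_j(k)\|_j\le t$, then $H_J(k)\le C_0tB_J\le C_0tJ$ and

$$
|k_1\gamma_1+k_2\gamma_2j^{q_2-q_1}|\le tJ^{-q_1}.
$$

The expression inside the absolute value is monotone in $j$, with derivative at least $c|k_2|J^{q_2-q_1-1}$ in size. So the number of such $j$ is at most

$$
1+CJt/H_J(k)\le C'Jt/H_J(k).
$$

By (3.10), at most $CJY^{-2}$ indices $j\in[J,2J)$ have $X_j\ge Y$, for large $Y$. Thus $\sum_{J\le j<2J}X_j\le CJ$. This gives the first property in (3.9). It also shows that $X_j\le2C$ for at least half of the indices in each dyadic block, which gives the second. ∎

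Assumption 1.2 enters the rest of the paper only through (3.9).

**Proposition 3.4.** *Suppose that (3.9) holds.*

*(i) Let $\kappa<1$, and put $\mu_j=\min\{\mu_j^\circ/2,\,j^2\}$ and $\tau_j=j/(B_j\mu_j)$. Then $\sum_j\tau_j<\infty$. Moreover, for large $j$, we have $\|a-a'\|_j\ge\mu_j$ for all distinct $a,a'\in\Sigma\cap[0,R_j]^d$ such that*

$$
\max\{a_i,a_i'\}>2R_j/j^3\quad\text{whenever }a_i\neq a_i' .
$$

*(ii) Let $\kappa\ge1$. There are a set $S$ with $m\ge1$ elements and a set of integers $\mathcal J$ with $\sum_{j\in\mathcal J}1/(j\log j)=\infty$, having the following property. For $j\in\mathcal J$ and $b\in[R_j/(8m),3R_j/4]^S$, some $a\in\Sigma_S$ satisfies $\|a-b\|_j\le Cj\log j$.*

*Proof.* By (3.2), eigenvalues $\lambda_k,\lambda_l\in\Sigma_i\cap[R_j/j^3,R_j]$ satisfy

$$
\lambda_l-\lambda_k=(l-k)\gamma_ij^{q_i}\big(1+O(\log j/j)\big).
$$

Let $a,a'$ be points of $\Sigma$, or of some $\Sigma_S$, whose differing coordinates lie in this interval. Let $k_i$ be the index of $a_i'$ minus that of $a_i$, and let $v=v_j(k)$. Since $\|\cdot\|_j\le d|\cdot|$ and $B_j\log j/j\to0$,

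$$
\|a'-a-v\|_j\le\varepsilon_j|v|/B_j\le\varepsilon_j\|v\|_j,\qquad\text{where }\varepsilon_j\to0. \tag{3.11}
$$

(i) By (3.8), $\nu_j\ge j^{1+(1-\kappa)/d}$. Therefore

$$
\tau_j\le(\log j)^2\big(2X_jj^{-1-(1-\kappa)/d}+j^{-2}\big),
$$

which is summable by (3.9).

Suppose that $\|a-a'\|_j<\mu_j$. Then $|a-a'|\le j^3<R_j/j^3$, so the differing coordinates lie in $[R_j/j^3,R_j]$. Now (3.11) gives $\|a-a'\|_j\ge\mu_j^\circ/2$, a contradiction.

(ii) The choice $S=\{i:q_i<2\}$ in (3.8) shows that $\nu_j\le j\log j$. By (3.8) again, there is a single set $S$ with $\nu_j=\nu_j^S$ for all large $j$. Fix this set, and consider the lattice $\mathcal L_j\cap\mathbb R^S$.

The unit ball of $\|\cdot\|_j$ in $\mathbb R^S$ has volume at least $cB_j^{m-1}$. Minkowski's second theorem [10] says that the product of the successive minima is at most $2^m$ times the covolume divided by this volume. So the product is at most $C\nu_j^m$. Each minimum is at least $\mu_j^\circ$. The covering radius $\rho_j$ is at most $m/2$ times the last minimum. Hence

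$$
\rho_j\le C\nu_jX_j^{m-1}.
$$

By (3.9), $\rho_j\le Cj\log j$ on a set $\mathcal J$ of large integers with $\sum_{\mathcal J}1/(j\log j)=\infty$. Considering half of a basis vector of the lattice shows also that $\gamma_ij^{q_i}\le2B_j\rho_j$ for $i\in S$.

Given $b$, choose $a^0\in\Sigma_S$ with $|b_i-a_i^0|\le\gamma_ij^{q_i}$. Then choose $v=v_j(k)\in\mathbb R^S$ with $\|b-a^0-v\|_j\le\rho_j$. We have $|v|\le3B_j\rho_j=O(j^3)$. Shifting the indices of $a^0$ by $k$ therefore gives a point $a\in\Sigma_S\cap[R_j/j^3,R_j]^S$. By (3.11), $\|a-b\|_j\le(1+3\varepsilon_j)\rho_j$. ∎

## 4. Low-frequency observability and a uniqueness theorem

In Sections 4.1 and 4.2 we assume (3.9) and $\kappa<1$. We write $R,B,\mu,\tau$ for $R_j,B_j,\mu_j,\tau_j$, and we put $K=R/\mu$. For large $j$,

$$
\sqrt R\le R/j^2\le K\le Kj/B=\tau R\le R. \tag{4.1}
$$

All constants are independent of $j$.

### 4.1. Interpolation on the joint spectrum

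Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative. Put $\Sigma(R)=\{a\in\Sigma:\sigma(a)\le R\}$.

**Lemma 4.1.** *For large $j$ and each $a^*\in\Sigma(R)$ there is a polynomial $P(x_0,x_1,\dots,x_d)$ such that*

$$
P\big(\sigma(a)/R,\ a/R\big)=\begin{cases}1,&a=a^*,\\0,&a\in\Sigma(R)\setminus\{a^*\}.\end{cases}
$$

*It has degree at most $CK$ in $x_0$ and at most $CK/B$ in each other variable, and $\|P\|_1\le e^{CK}$.*

*Proof.* We first remove the small eigenvalues with the factor

$$
P^{\rm low}(x)=\prod_{i=1}^d\ \prod_{\substack{\lambda\in\Sigma_i\setminus\{a_i^*\}\\ \lambda\le2R/j^3}}\frac{Rx_i-\lambda}{a_i^*-\lambda}.
$$

Its degree is at most $CR/j^3\le CK/B$. Since the gaps are bounded below, $\|P^{\rm low}\|_1\le(CR)^{CR/j^3}\le e^{CK}$. It equals $1$ at $a^*/R$. For $a\in\Sigma(R)$, it vanishes at $a/R$ unless $a$ belongs to

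$$
\Gamma=\{a\in\Sigma(R):\ \text{for each }i,\ a_i=a_i^*\text{ or }a_i>2R/j^3\}.
$$

By Proposition 3.4(i), the points $Y(a)=\mu^{-1}(\sigma(a),a/B)\in\mathbb R^{d+1}$, $a\in\Gamma$, are $1$-separated in the maximum norm.

For odd $N$ let $p_N(x)=(T_N(x)/(Nx))^2$, where $T_N$ is the Chebyshev polynomial. Then $p_N$ is a polynomial, $p_N(0)=1$, and

$$
0\le p_N(x)\le\min\{1,(Nx)^{-2}\}\quad\text{on }[-1,1].
$$

Also $\|p_N(\cdot-y)\|_1\le C^N$ for $|y|\le1$.

Let $L$ be a large constant. Let $N_0,N_1$ be the least odd integers above $LK$ and $LK/B$. For $a\in\Gamma$ put

$$
P_a=p_{N_0}\big(x_0-\sigma(a)/R\big)\prod_{i=1}^dp_{N_1}(x_i-a_i/R),\qquad \mathcal M_{a',a}=P_a\big(\sigma(a')/R,\ a'/R\big).
$$

The matrix $\mathcal M$ has unit diagonal, and

$$
0\le\mathcal M_{a',a}\le\prod_{i=0}^d\min\big\{1,\ (L|Y_i(a)-Y_i(a')|)^{-2}\big\}.
$$

Each half-open unit cube centred at $Y(a')+k$, $k\in\mathbb Z^{d+1}$, contains at most one point $Y(a)$. For that point, $|Y_i(a)-Y_i(a')|\ge|k_i|/2$. Hence

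$$
\sum_{a\ne a'}\mathcal M_{a',a}\le\Big(1+\frac8{L^2}\sum_{k\ge1}k^{-2}\Big)^{d+1}-1\le\frac12
$$

if $L=L(d)$ is large enough. Thus $\mathcal M$ has an inverse of norm at most $2$ on $\ell^\infty(\Gamma)$.

So there are numbers $|c_a|\le2$ such that $\sum_ac_aP_a$ has the required values for the points of $\Gamma$. Take $P=P^{\rm low}\sum_ac_aP_a$. Since $\#\Gamma\le CR^d$, this polynomial has the stated bounds. ∎

### 4.2. Observability of low frequencies

Let $\Pi_j$ be the spectral projection of $\mathcal A$ onto $[0,R_j]$. The following space-time estimate takes the place of a spectral inequality.

**Proposition 4.2.** *Given $\delta\in(0,1)$ and $\eta>0$, there is $C_1$ such that, for all large $j$,*

$$
\|u^0\|\le e^{C_1\tau_jR_j}\,\|e^{-t\mathcal A}u^0\|_{L^1(E)}
$$

*whenever $u^0\in\operatorname{Ran}\Pi_j$ and $E\subset\Omega_\delta\times(0,\tau_j)$ is measurable with $|E|\ge\eta\tau_j$.*

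*Proof.* Write

$$
u=e^{-t\mathcal A}u^0=\sum_{n^2+\sigma(a)\le R}c_{n,a}\,e^{-(n^2+\sigma(a))t}\,\Phi_{n,a},
$$

and let $c^*=|c_{n^*,a^*}|$ be the largest modulus of a coefficient. There are at most $CR^{d+1}$ terms, so $\|u^0\|\le CR^{d+1}c^*$.

By (3.1) and (4.1), the function $u(\theta,r,\tau s)$ is holomorphic and bounded by $e^{C\tau R}c^*$ on

$$
\{|\operatorname{Im}\theta|<1\}\times O_\delta^d\times\{|s|<2\}.
$$

Choose $\varepsilon>0$ with $\{|r-1|\le\varepsilon\}\subset O_\delta$. Apply Lemma 2.2 with the box $[0,2\pi]\times[\delta,1]^d\times[0,1]$. Since $1/\tau\le j^2$, it gives

$$
|u(\theta,r,t)|\le e^{C\tau R}(c^*)^{1-h}\|u\|_{L^1(E)}^h\qquad(\theta\in\mathbb T,\ |r_i-1|\le\varepsilon,\ |t|\le\tau). \tag{4.2}
$$

Here $r_i$ and $t$ are complex, and $h$ does not depend on $j$. With a larger $C$, the same bound holds for

$$
v(r,t)=\frac{e^{(n^*)^2t}}{2\pi}\int_{\mathbb T}u\,e^{-\mathrm in^*\theta}d\theta=\sum_ac_{n^*,a}\,e^{-\sigma(a)t}\phi(r,a).
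$$

Let $P$ be the polynomial of Lemma 4.1. Since $\partial_r\phi_i(1,\lambda)=1$,

$$
c_{n^*,a^*}=\partial_{r_1}\cdots\partial_{r_d}\,P\Big(-\frac{\partial_t}R,\frac{\mathfrak A_1}R,\dots,\frac{\mathfrak A_d}R\Big)v\ \Big|_{r=(1,\dots,1),\ t=0}.
$$

Consider a monomial $x_0^{k_0}\cdots x_d^{k_d}$ of $P$. By Cauchy's inequality, the time derivatives cost a factor

$$
k_0!\,(\tau R)^{-k_0}\le e^{C\tau R},
$$

because $k_0\le CK\le C\tau R$. For $\mathfrak A_i^{k_i}$, use Cauchy's inequality on nested discs whose radii decrease by $\varepsilon/(2k_i)$ at each step. The operator $(\mathfrak A_i/R)^{k_i}$ then costs at most

$$
(Ck_i^2/R)^{k_i}\le(CR)^{CK/B}\le e^{C\tau R},
$$

by (4.1). The final derivatives in $r$ cost a constant.

Combining these bounds with $\|P\|_1\le e^{CK}$ and (4.2), we find

$$
c^*\le e^{C\tau R}(c^*)^{1-h}\|u\|_{L^1(E)}^h .
$$

Hence $c^*\le e^{C\tau R/h}\|u\|_{L^1(E)}$, and the proposition follows. ∎

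### 4.3. A uniqueness theorem of Müntz type

The next theorem does not refer to the equation.

**Theorem 4.3.** *Let $G$ be entire on $\mathbb C^m$, with*

$$
|G(a)|\le C_0e^{C_0\sqrt{|a|}}\qquad\text{whenever }\operatorname{Re}\sigma(a)\ge0. \tag{4.3}
$$

*Let $\mathcal J$ be a set of integers $j\geq2$ with $\sum_{j\in\mathcal J}1/(j\log j)=\infty$. Suppose that for each $j\in\mathcal J$ and $b\in[R_j/(8m),3R_j/4]^m$ there is a zero $a\in\mathbb R^m$ of $G$ with*

$$
|\sigma(a-b)|\le C_0\,j\log j,\qquad|a-b|\le C_0\,j^2\log j. \tag{4.4}
$$

*Then $G\equiv0$.*

*Proof.* For $\beta\in\mathbb C^{m-1}$ put

$$
\mathbf e(\beta)=\frac1m(1,\dots,1)+\frac1{2m^2}\Big(\beta_1,\dots,\beta_{m-1},-\sum_i\beta_i\Big).
$$

For $m=1$ the variable $\beta$ is absent and $\mathbf e=1$. We have $\sigma(\mathbf e(\beta))=1$ and $|\mathbf e(\beta)|\le\max\{1,|\beta|\}$. For real $|\beta|\le1$, the entries of $\mathbf e(\beta)$ lie in $[1/(2m),1]$.

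For $\operatorname{Re}\zeta\ge0$ define

$$
G_0(\zeta,\beta)=C_0^{-1}e^{-2C_0\sqrt\zeta}\,G(\zeta\mathbf e(\beta)).
$$

By (4.3), $|G_0|\le1$ for $|\beta|\le1$, and $|G_0|\le e^{C_0\sqrt{|\zeta||\beta|}}$ for $|\beta|\ge1$.

Suppose that $G\not\equiv0$, so that $G_0\not\equiv0$. Let $\mathcal H_j=\{|\zeta|\le R_j,\ \operatorname{Re}\zeta\ge0\}$, and define

$$
s_j=\max\big\{s\ge0:\ |e^{s\zeta}G_0(\zeta,\beta)|\le1\text{ for all }\zeta\in\mathcal H_j,\ |\beta|\le1\big\}.
$$

These numbers are finite, and $s_{j-1}\ge s_j\ge0$. We shall prove that

$$
s_{j-1}\ge s_j+\frac c{j\log j}\qquad\text{for all large }j\in\mathcal J. \tag{4.5}
$$

Summing (4.5) contradicts the finiteness of $s_j$, and so proves the theorem.

Fix a large $j\in\mathcal J$. Put $R=R_j$ and $F=e^{s_j\zeta}G_0$. We also use the variable $x_0$ defined by $\zeta=R/2+Rx_0/8$.

*Step 1: $F$ has low degree in $\beta$.* Expand $F=\sum_kF_k$, where $F_k$ is a homogeneous polynomial of degree $k$ in $\beta$. Let $|\beta|\le1$, and apply Cauchy's inequality to $t\mapsto F(\zeta,t\beta)$.

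The circle $|t|=1$ gives $|F_k|\le1$ on $\mathcal H_j$. On the imaginary diameter of $\mathcal H_j$ we have $|F|=|G_0|$. There the circle $|t|=\sqrt R$ gives $|F_k|\le R^{-k/2}e^{C_0R^{3/4}}$.

On the disc $|x_0|\le2$, the harmonic measure of this diameter in $\mathcal H_j$ is at least an absolute constant $2c_0>0$. The two-constants theorem yields

$$
|F_k|\le\min\big\{1,\ R^{-c_0k}e^{C_0R^{3/4}}\big\}\qquad(|x_0|\le2,\ |\beta|\le1). \tag{4.6}
$$

In particular,

$$
|F|\le2e^{C_0R^{3/4}}\qquad(|x_0|\le2,\ |\beta|\le2). \tag{4.7}
$$

*Step 2: $F$ is small on a polydisc.* For a small constant $\varepsilon>0$ put

$$
N=\Big\lfloor\frac{\varepsilon R}{j\log j}\Big\rfloor,\qquad M=\lfloor N/j\rfloor .
$$

Let $P$ be the sum, over $k\le M$, of the Taylor polynomials of $F_k$ of degree $N$ in $x_0$. We have $R^{M+1}\ge e^N$ and $R^{3/4}=o(N)$. So (4.6) gives, on the closed unit polydisc,

$$
|F-P|\le(M+1)2^{-N}+2R^{-c_0(M+1)}e^{C_0R^{3/4}}\le e^{-c_1N}. \tag{4.8}
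$$

Let $(x_0,\beta)\in[-1,1]^m$. Then $b=\zeta\mathbf e(\beta)$ lies in $[R/(8m),3R/4]^m$. Write the zero provided by (4.4) as $a=\zeta'\mathbf e(\beta')$, where

$$
\zeta'=\sigma(a),\qquad\beta_i'=2m^2\big(a_i/\sigma(a)-1/m\big).
$$

The corresponding point $(x_0',\beta')$ is a real zero of $F$, and

$$
|x_0'-x_0|\le\frac{Cj\log j}R\le\frac{C\varepsilon}N,\qquad|\beta'-\beta|\le\frac{Cj^2\log j}R\le\frac{C\varepsilon}M .
$$

Fix $\varepsilon$ so that $C\varepsilon\le1/(50m)$. Apply Lemma 2.3 with degrees $(N,M,\dots,M)$, taking for $Z$ the set of real zeros of $F$. By (4.8), $|P\mathcal W|\le2e^{-c_1N}$ on $[-1,1]^m$.

Choose $\eta\in(0,1)$ with $(1-\eta^2)^m\ge e^{-c_1/2}$. Then $|F|\le3e^{-c_1N/2}$ on $[-\eta,\eta]^m$. Lemma 2.2 and (4.7) now give

$$
|F|\le e^{-c_2N}\qquad\text{for complex }|x_0|\le1,\ |\beta|\le1. \tag{4.9}
$$

*Step 3: the decay rate improves.* Let $\omega$ be the harmonic measure of the circle $|\zeta-R/2|=R/8$ in the domain $\mathcal H_j\setminus\{|\zeta-R/2|\le R/8\}$. Since $1/e<3/8$, the removed disc does not meet $\mathcal H_{j-1}$. Hopf's lemma and scaling give

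$$
\omega(\zeta)\ge c\operatorname{Re}\zeta/R\qquad\text{on }\mathcal H_{j-1}.
$$

For $|\beta|\le1$, the function $\log|F(\cdot,\beta)|$ is subharmonic and nonpositive on $\mathcal H_j$. By (4.9),

$$
\log|F(\zeta,\beta)|\le-c_2N\omega(\zeta)\le-c_3\frac NR\operatorname{Re}\zeta\qquad(\zeta\in\mathcal H_{j-1}).
$$

Thus $s_{j-1}\ge s_j+c_3N/R$, which gives (4.5). ∎

## 5. Observability and controllability on measurable subsets

### 5.1. The case $\kappa<1$

We use the telescoping form of the Lebeau–Robbiano method [2, 18, 19]. Versions with more general exponents appear in [12, 22]. Our windows $\tau_j$ need not decrease geometrically, so we place them by a greedy choice and do not use a density point.

*Proof of Theorem 1.1.* Put $\delta=|D|/(4\pi dT)$ and $\eta=|D|/(4T)$. The set $D'=D\cap(\Omega_\delta\times(0,T))$ has measure at least $|D|/2=2\eta T$.

Let $C_1$ be the constant of Proposition 4.2, and set

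$$
\Theta_j=(C_1+1)\tau_jR_j,\qquad\tau_j'=\Theta_{j+1}/R_j=e(C_1+1)\tau_{j+1}.
$$

By Proposition 3.4(i), we can fix a large $j_0$ with $2\pi\sum_{j\ge j_0}(\tau_j+\tau_j')<\eta T$.

We construct intervals $I_j=(t_j,t_j+\tau_j)$ for $j\ge j_0$, moving down from $T$. At stage $j$, examine consecutive intervals $I$ of length $\tau_j$ until one satisfies

$$
|D'\cap(\Omega\times I)|\ge\eta\tau_j .
$$

Call that interval $I_j$. Then skip an interval of length $\tau_j'$ and begin stage $j+1$.

This process never runs out of room in $(0,T)$. If it did, the rejected intervals would carry at most $\eta T$ of the measure of $D'$. The rest of $(0,T)$ would have length at most $\sum_{j\ge j_0}(\tau_j+\tau_j')$. This would give $|D'|<2\eta T$, which is false.

Let $\varphi$ solve (1.1) with $f=0$, and put $D_j=D'\cap(\Omega\times I_j)$. Apply Proposition 4.2 to $\Pi_j\varphi(t_j)$, and use

$$
\|(1-\Pi_j)\varphi\|_{L^1(D_j)}\le\sqrt{2\pi}\,\tau_j\|(1-\Pi_j)\varphi(t_j)\| .
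$$

This gives

$$
\|\varphi(t_j)\|\le e^{\Theta_j}\Big(\|\varphi\|_{L^1(D_j)}+\|(1-\Pi_j)\varphi(t_j)\|\Big).
$$

Since $t_j-t_{j+1}\ge\tau_j'$, we have $\|(1-\Pi_j)\varphi(t_j)\|\le e^{-\Theta_{j+1}}\|\varphi(t_{j+1})\|$. Therefore

$$
e^{-\Theta_j}\|\varphi(t_j)\|-e^{-\Theta_{j+1}}\|\varphi(t_{j+1})\|\le\|\varphi\|_{L^1(D_j)} .
$$

The sets $D_j$ are disjoint, and $\Theta_j\to\infty$ by (4.1). Summing over $j\ge j_0$ gives

$$
\|\varphi(T)\|\le\|\varphi(t_{j_0})\|\le e^{\Theta_{j_0}}\|\varphi\|_{L^1(D)} .
$$

The constant depends only on $q,\gamma,T$ and $|D|$. This proves (1.2). The reflected set has the same measure as $D$, so Lemma 2.1 provides the control. ∎

### 5.2. The case $\kappa\ge1$

*Proof of Theorem 1.2.* Suppose that $f\in L^2(Q)$ gives $\varphi(T)=0$. The numbers $\int_\Omega\varphi^0\Phi_{n,a}\,dz$ vanish for all but finitely many pairs $(n,a)$. Choose a pair $(n^*,a^*)$ for which this number is nonzero. Define the entire function

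$$
\widetilde G(a)=\iint_Df(z,t)\,e^{-((n^*)^2+\sigma(a))(T-t)}\,e^{\mathrm in^*\theta}\,\phi(r,a)\,dz\,dt,\qquad a\in\mathbb C^d .
$$

Take $y=\Phi_{n^*,a}$ in (2.1). We see that $\widetilde G$ vanishes at all but finitely many points of $\Sigma$, and that $\widetilde G(a^*)\neq0$.

Let $S$ and $\mathcal J$ be given by Proposition 3.4(ii). Let $G$ be the function on $\mathbb C^S$ obtained from $\widetilde G$ by fixing $a_i=a_i^*$ for $i\notin S$. Then $G\not\equiv0$.

Since $D\subset\Omega_\delta\times(0,T)$, the bound (3.1) shows that $G$ satisfies (4.3). Since $B_j\le j$, Proposition 3.4(ii) gives (4.4) once finitely many indices are removed from $\mathcal J$. Theorem 4.3 gives $G\equiv0$, a contradiction. ∎

**Remark 5.1.** The obstruction does not come from concentration of the separated eigenfunctions. Fix a nonempty open set $\omega\subset\Omega$. Lemma 2.2, the bound (3.1), the normalization $\partial_r\phi_i(1,\lambda)=1$ and Lemma 3.1 give

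$$
\|\Phi_{n,a}\|_{L^2(\omega)}\ge ce^{-C\sqrt{\sigma(a)}}\|\Phi_{n,a}\|
$$

for every value of $\kappa$.

**Remark 5.2.** Nonresonance is not needed at the two ends of the range. If all $q_i>2$, then $\mu_j^\circ\ge c\,j^{\min_iq_i-1}$. Hence $\sum\tau_j<\infty$, and the proof of Theorem 1.1 applies to every $\gamma$. If some $q_i\le1$, the conclusion of Proposition 3.4(ii) holds with $S=\{i\}$ by (3.2), and the proof of Theorem 1.2 applies to every $\gamma$.

We have not settled the resonant case in general. In particular, our results do not decide null controllability for two identical weights $w_1=w_2$ with exponent in $(1,2]$.
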